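# Follow One Model: A Short Convergence Proof for Federated Skip Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedSkip shuffles local models among clients and averages them only once every $\Delta$ rounds of $E$ local steps. The published proof of its $O(1/T)$ rate tracks a virtual average through four lemmas, three of them imported. We instead follow one randomly chosen local model and compare it with the last server model by convexity. The resulting proof consists of one short lemma and a one-line contraction. It uses no smoothness, variance bound, heterogeneity measure or external result, and it lowers the constant in the rate from at least $288\Delta E^2G^2$ to $25\Delta EG^2$. The printed theorem needs corrections concerning its learning rates and its client weights, and we show by examples that these cannot be avoided.

## I. Introduction

Federated averaging (FedAvg) [2] alternates local training with aggregation on a server, and it suffers when clients hold very different data. Fan et al. [1] proposed FedSkip, in which the server usually passes each model on to another client and aggregates only periodically. Their main theorem concerns full participation, $L$-smooth and $\mu$-strongly convex losses, and non-increasing learning rates $0\le\eta_\tau\le 1/(4L)$. It asserts that

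$$
\mathbb E\|\bar w^{T+1}-w^\star\|^2\le \frac{32}{\mu}R^2e^{-\mu T/2}+\frac{36C}{\mu^2T},\qquad C=\sum_{k=1}^Np_k^2\sigma_k^2+6L\Gamma+8\Delta E^2G^2. \tag{1}
$$

Here $p_k$ is the data share of client $k$, and $\Gamma\ge0$ measures heterogeneity. The constants $\sigma_k^2$ and $G^2$ bound the variance and second moment of the stochastic gradients. We write $R^2=\|w^0-w^\star\|^2$ where [1] prints the vector $w^0-w^\star$.

We give a much shorter proof of a stronger bound. Any correct proof must first settle three points in the statement, each of which has a counterexample in Section V.

1. **The schedule must be chosen.** The bound holds for a suitable schedule, as in the lemma of Stich [4] from which [1] derives it. It does not hold for every schedule.
2. **The exponent assumes a normalization.** The proof in [1] invokes a schedule starting at $\eta_0=1$, which respects the cap $1/(4L)$ only if $4L\le1$. We prove (1) under the cap in this range and beyond it, and without the cap for every $L$. Under the cap and for every $L$, we prove it with exponent $-\mu T/(8L)$, which is the exponent that [4] supplies.
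3. **Shuffling can change the objective.** The proof in [1] presupposes that shuffles preserve the weighted average, as they do for equal shares. We cover that case. We also cover uniform shuffles with unequal shares, where the algorithm minimizes a differently weighted loss.

Section II discusses earlier work, and Section III introduces the random model. Section IV states the results and compares the two proofs. Section V gives the examples, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Federated Learning with Shuffled Models

Passing models between clients before aggregation also appears in RADFed [5] and in federated daisy-chaining [6]. The latter derives a smooth non-convex rate from an existing theorem on parallel SGD. That an aggregation rule can change the objective being minimized was emphasized in FedNova [7]. Point 3 above is an instance of this effect.

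### B. Convergence Proofs

The proof in [1] is the only one of (1) that we know. It follows the FedAvg analysis of Li et al. [3], which builds on the virtual average of [8]. The refinements in [9], [10] use smoothness to obtain a speedup in the number of clients. Neither (1) nor our bound has such a speedup.

Our ingredients are known. The key comparison with the start of a cycle comes from the incremental subgradient analysis of Nedić and Bertsekas [11]. Measuring the errors of individual models, so that averaging can only help, underlies the product-space formulation in [12]. Client-side subgradient inequalities with a first-power drift bound are used for convex federated learning in [13]. The two-phase schedule is from [4], and the bound $R=O(G/\mu)$ is noted in [3]. Our contribution is to combine these ideas through a single random model, which handles the shuffles and the random aggregation weights at once.

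## III. Following One Model

### A. Preliminary

There are $N$ clients with losses $F_k$ and shares $p_k$ summing to one. The initial model $w^0$ is deterministic. A *round* has $E$ local steps, and a *period* has $\Delta$ rounds, that is, $H=\Delta E$ steps.

Consider a period starting at step $s$. All $N$ models start from the server model $x$. Let $c_j^\tau$ be the client holding model $j$ at step $\tau$. The map $j\mapsto c_j^\tau$ is a permutation that changes only between rounds. With $g_j^\tau$ a stochastic gradient of that client's loss,

$$
w_j^s=x,\qquad w_j^{\tau+1}=w_j^\tau-\eta_\tau g_j^\tau .
$$

FedSkip weights each model by the amount of data it visits during the period:

$$
q_j=\frac1H\sum_{\tau=s}^{s+H-1}p_{c_j^\tau},\qquad \bar w^\tau=\sum_{j=1}^Nq_jw_j^\tau\quad(s\le\tau\le s+H).
$$

The weights sum to one, and $\bar w^{s+H}$ is the next server model. The shuffles of a period are independent of the other periods and of the mini-batch sampling. We treat two regimes, each with a probability vector $\rho$.

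- **(A)** Models move only between clients of equal share, and the law of the shuffles is otherwise arbitrary. Put $\rho_k=p_k$.
- **(B)** The shares are arbitrary, and the shuffles are independent and uniform. Put $\rho_k=\frac1\Delta p_k+\left(1-\frac1\Delta\right)\frac1N$.

Let $F=\sum_k\rho_kF_k$, with minimizer $w^\star$. Regime (A) allows exactly the shuffles that always preserve the $p$-weighted average. In that regime, $F$, $w^\star$ and $\bar w^\tau$ are the objects analyzed in [1].

### B. Motivation

During a period, a model drifts by at most about $\eta HG$. The virtual-average argument pays the square of this drift at every step, which gives $\eta^2\Delta^2E^2G^2$. To obtain $\Delta$ in place of $\Delta^2$, the proof of Lemma 3 in [1] uses $\|\sum_ia_i\|^2\le\sum_i\|a_i\|^2$. This fails for two equal nonzero vectors, and replacing it by Cauchy–Schwarz restores the factor $\Delta$.

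The square can be avoided. By convexity, the drift lowers a client's loss by at most $G$ times its length. A loss enters the SGD inequality multiplied by $\eta$, so the cost is only of order $\eta^2HG^2$.

### C. The Proposed Approach

In each period, draw an index $J$ that equals $j$ with probability $q_j$, conditionally on the entire run. This draw is used only in the analysis. Write

$$
v^\tau=w_J^\tau,\qquad g^\tau=g_J^\tau,\qquad k_\tau=c_J^\tau .
$$

Then $v^s=x$ and $v^{\tau+1}=v^\tau-\eta_\tau g^\tau$. The server affects the proof through only two facts.

**(P1)** $\mathbb E\|\bar w^\tau-w^\star\|^2\le\mathbb E\|v^\tau-w^\star\|^2$.

This is Jensen's inequality, because $\bar w^\tau$ is the conditional mean of $v^\tau$ given the run.

**(P2)** *The client $k_\tau$ is independent of $x$ and has law $\rho$.*

Independence holds because $q$ depends only on the current period's shuffles. The probability that $k_\tau=k$ is the expected weight of the model held by client $k$ at step $\tau$. In (A), this weight is $p_k$. In (B), that model is at a uniformly distributed client in each of the other $\Delta-1$ rounds, so its expected weight is $(p_k+(\Delta-1)/N)/\Delta$.

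## IV. Theoretical Analysis

### A. Notation and Assumptions

**Assumption 1 (Strong convexity).** For every $k$ and all $u,v$,
$$F_k(u)\ge F_k(v)+\langle\nabla F_k(v),u-v\rangle+\tfrac\mu2\|u-v\|^2.$$

**Assumption 2 (Stochastic gradients).** The stochastic gradient computed by each client at each step is unbiased, given the shuffles and the earlier mini-batches. Its second moment is at most $G^2$. In regime (B) with unequal shares, this bound is required for each outcome of the shuffles.

As in [1], the moment bound concerns only the iterates of the run. The smoothness constant $L\ge\mu$ will enter only through the cap on the learning rate. We write $z_+=\max\{z,0\}$.

### B. Convergence Analysis

**Theorem 1.** *Under Assumptions 1 and 2, let $T\ge1$ and $d\ge\mu\Delta E$, and use the positive, non-increasing learning rates*

$$
\eta_\tau=\frac1{d+\frac\mu2\,(\tau-T/2)_+}. \tag{2}
$$

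*Then, in both regimes,*

$$
\mathbb E\|\bar w^{T+1}-w^\star\|^2\le R^2e^{-\mu T/(2d)}+\frac{24\,\Delta EG^2}{\mu^2T}. \tag{3}
$$

Choosing $d$ gives the theorem of Fan et al., with the corrections listed in Section I.

**Corollary 1.** *(a) For $d=\max\{4L,\mu\Delta E\}$, the rates satisfy $\eta_\tau\le1/(4L)$, and*

$$
\mathbb E\|\bar w^{T+1}-w^\star\|^2\le R^2e^{-\mu T/(8L)}+\frac{25\,\Delta EG^2}{\mu^2T}. \tag{4}
$$

*If also $4L\le\max\{1,\mu\Delta E^2\}$, then (1) holds.*

*(b) For $d=\mu\Delta E$, inequality (1) holds for every $L$, although the rates may exceed $1/(4L)$.*

### C. Comparison of the Proofs

| Task | Proof in [1] | This proof |
|---|---|---|
| One step | Lemma imported from [3], using smoothness and $\Gamma$ | Two convexity inequalities |
| Gradient noise | Variance lemma imported from [3] | No separate step |
| Drift | Lemma on squared deviations from the average | Triangle inequality along one path |
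| Recursion | Lemma imported from [4], itself built on auxiliary lemmas and a case split | The single line (7) |
| Coefficient of $1/(\mu^2T)$ | $36C\ge288\Delta E^2G^2$ | $25\Delta EG^2$ |

Under the cap, the lemma of [4] gives the initial-error term $(128L/\mu)R^2e^{-\mu T/(8L)}$. Hence (4) improves both terms.

## V. Examples

Both examples use exact gradients on the real line.

### A. The Learning Rate

Let the shares be equal, $F_k(w)=w^2/2$ and $w^0=1$. For rates in $[0,1]$, we have $\mu=G=R=1$ and $\sigma_k=\Gamma=0$, and any $L\ge1$ is admissible. At $T=600\Delta E^2$, the right side of (1) is $32e^{-T/2}+0.48<1/2$.

The schedule $\eta_\tau=0$ leaves the error at $1$, so (1) cannot hold for all schedules. If $L=T+1$, then *every* schedule obeying the cap gives

$$
\bar w^{T+1}=\prod_{\tau=0}^T(1-\eta_\tau)\ge1-\frac{T+1}{4L}=\frac34,
$$

so the squared error exceeds $1/2$. Thus (1) and the cap are incompatible for general $L$. At $\mu=1$, the range in Corollary 1(a) is therefore optimal up to a constant factor. To make $L$ the least smoothness constant, add a coordinate $y$ with loss $Ly^2/2$, started at zero.

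### B. Unequal Shares

Take uniform shuffles with $N=\Delta=2$, $E=1$, $p=(3/4,1/4)$ and $w^0=0$. Let $F_1(w)=(w-1)^2/2$ and $F_2(w)=(w+1)^2/2$, so $L=\mu=1$. For rates in $[0,1/4]$, all models stay in $[-1,1]$, and $G=2$ is admissible.

The minimizer of $\sum_kp_kF_k$ is $1/2$. However, $\rho=(5/8,3/8)$, so (P2) gives

$$
\mathbb Ev^{\tau+1}=(1-\eta_\tau)\,\mathbb Ev^\tau+\eta_\tau/4 .
$$

By induction, $\mathbb E\bar w^\tau=\mathbb Ev^\tau\le1/4$. Hence $\mathbb E(\bar w^\tau-1/2)^2\ge1/16$ at all times, while the right side of (1) tends to zero. The weights $\rho$ in the objective cannot be replaced by $p$.

## VI. Conclusion

The convergence of FedSkip follows from an SGD inequality for one randomly chosen local model. Shuffling determines the law of that model's client, and aggregation can only reduce its mean squared error. Comparing the model with the last server model removes the need for smoothness and makes the bound linear in the period length $\Delta E$.

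## Appendix

### A. Additional notation

Write $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$. At every step $\tau$ of a period starting from $x$,

$$
\|g^\tau\|_{\rm rms}\le G,\qquad \|\nabla F_{k_\tau}(x)\|_{\rm rms}\le G. \tag{5}
$$

For the first bound, apply Assumption 2 to $\mathbb E\|g^\tau\|^2=\mathbb E\sum_jq_j\|g_j^\tau\|^2$. In (A), client $k$ always carries weight $p_k$. In (B) with unequal shares, condition on the shuffles.

For the second bound, every client evaluates a stochastic gradient at $x$ in the first step of the period. Jensen's inequality gives $\|\nabla F_k(x)\|_{\rm rms}\le G$ for each $k$, and $k_\tau$ is independent of $x$.

### B. Proof of Theorem 1

We use one lemma, proved in Appendix C.

**Lemma 1 (One step of the random model).** *Let $\tau$ be a step of the period starting at $s$, and suppose $0\le\eta_u\le\frac32\eta_\tau$ for $s\le u\le\tau$. Then*

$$
\mathbb E\|v^{\tau+1}-w^\star\|^2\le(1-\mu\eta_\tau)\,\mathbb E\|v^\tau-w^\star\|^2+3HG^2\eta_\tau^2 .
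$$

In (2), $1/\eta_\tau$ is at least $\mu H$ and increases by at most $\mu/2$ per step. Therefore

$$
\mu\eta_\tau\le1,\qquad \eta_u\le\tfrac32\eta_\tau\ \ (u\le\tau\le u+H),\qquad \eta_{\tau+1}\ge\frac{\eta_\tau}{1+\mu\eta_\tau/2}\ge\eta_\tau-\tfrac\mu2\eta_\tau^2. \tag{6}
$$

Set $B=6HG^2/\mu$, $r_0=R^2$ and $r_{\tau+1}=\mathbb E\|v^{\tau+1}-w^\star\|^2$, where $v$ is the random model of the period containing step $\tau$. For this model, $\mathbb E\|v^\tau-w^\star\|^2\le r_\tau$. This is an equality except directly after an aggregation, where it follows from (P1) for the preceding period. Lemma 1 and (6) now give

$$
r_{\tau+1}-B\eta_{\tau+1}\le(1-\mu\eta_\tau)r_\tau+\tfrac{\mu B}2\eta_\tau^2-B\eta_\tau+\tfrac{\mu B}2\eta_\tau^2=(1-\mu\eta_\tau)(r_\tau-B\eta_\tau). \tag{7}
$$

Iterating, we obtain

$$
r_{T+1}\le R^2\exp\Big(-\mu\sum_{\tau=0}^T\eta_\tau\Big)+B\eta_{T+1}.
$$

At least $T/2$ of the rates in the sum equal $1/d$, and $\eta_{T+1}\le4/(\mu T)$. Together with (P1), this proves (3). ∎

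### C. Proof of Lemma 1

Write $f=F_{k_\tau}$, $v=v^\tau$ and $\eta=\eta_\tau$. Strong convexity at $v$, followed by convexity at $x$, gives

$$
\langle\nabla f(v),v-w^\star\rangle-\tfrac\mu2\|v-w^\star\|^2\ \ge\ f(v)-f(w^\star)\ \ge\ f(x)-f(w^\star)+\langle\nabla f(x),v-x\rangle .
$$

By (P2), $\mathbb E[f(x)-f(w^\star)]=\mathbb E[F(x)-F(w^\star)]\ge0$. By (5) and the triangle inequality,

$$
\|v-x\|_{\rm rms}\le G\sum_{u=s}^{\tau-1}\eta_u\le\tfrac32(H-1)G\eta .
$$

Cauchy–Schwarz and (5) then give $\mathbb E\langle\nabla f(x),v-x\rangle\ge-\frac32(H-1)G^2\eta$.

Given the shuffles, $J$ is independent of the mini-batches, so $g^\tau$ is conditionally unbiased for $\nabla f(v)$. Expanding the square,

$$
\begin{aligned}
\mathbb E\|v^{\tau+1}-w^\star\|^2&=\mathbb E\|v-w^\star\|^2-2\eta\,\mathbb E\langle\nabla f(v),v-w^\star\rangle+\eta^2\,\mathbb E\|g^\tau\|^2\\
&\le(1-\mu\eta)\,\mathbb E\|v-w^\star\|^2+\big(3(H-1)+1\big)G^2\eta^2 .
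\end{aligned}
$$

Since $3(H-1)+1\le3H$, the lemma follows. ∎

### D. Proof of Corollary 1

Strong convexity gives $\mu R\le\|\nabla F(w^0)\|\le G$. Since $e^{-z}\le1/(2z)$ for $z>0$,

$$
R^2e^{-\mu T/(2d)}\le\frac d\mu\cdot\frac{G^2}{\mu^2T}. \tag{8}
$$

Inequality (4) follows from (3) directly if $d=4L$, and from (3) and (8) if $d=\mu\Delta E$.

Recall that $36C\ge288\Delta E^2G^2$. If $d\le\mu\Delta E^2$, then (3) and (8) bound the error by $25\Delta E^2G^2/(\mu^2T)$, which implies (1). This proves (b), and also (a) when $4L\le\mu\Delta E^2$. If $4L\le1$, then $e^{-\mu T/(8L)}\le e^{-\mu T/2}$ and $\mu\le1/4$, so (4) implies (1). ∎

### E. Indexing conventions

Two details of the indexing in [1] deserve comment. First, its gradient assumption exempts steps divisible by $E$, but its proof uses the bound at those steps too. We follow the proof, since for $E=1$ the exemption would leave no assumption.

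Second, its pseudocode aggregates once more after the very first round, which splits the first period in two when $\Delta\ge2$. In regime (A) nothing changes, because the proof only needs periods of length at most $H$.

In regime (B), the two short periods may have different vectors $\rho$. For $\tau\le H$, Jensen's inequality and (5) give $\|\bar w^\tau-w^0\|_{\rm rms}\le HG/d$. By (6) and $d\ge\mu H$,

$$
\mathbb E\|\bar w^\tau-w^\star\|^2\le2R^2+2H^2G^2/d^2\le2R^2+B\eta_\tau .
$$

Use this bound directly if $T+1\le H$. Otherwise, start (7) at $\tau=H$ with $r_H=\mathbb E\|\bar w^H-w^\star\|^2$. Since $\mu\sum_{\tau<H}\eta_\tau\le1$ and $2e<6$, inequality (3) holds with $6R^2$ in place of $R^2$. Then (4) holds with $6R^2$ and $30$ in place of $R^2$ and $25$, and every conclusion about (1) is unchanged. The example of Section V-B also remains valid, because there $\bar w^2\le7/32<1/4$.
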